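# An optimal spectral entropy bound and sharper semidefinite relaxations for approximate inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the log-determinant bound of Wainwright and Jordan on the log partition function of a binary graphical model. We show that a random spin vector with covariance $C$ has entropy at most $\operatorname{tr} g(C)$ for an explicit concave function $g$. Among valid trace bounds that are exact for independent spins, this one is the smallest. It yields a strictly concave program over the original constraint set, whose value is smaller by at least $0.137n$ for every model on $n$ nodes. A refinement based on Cholesky pivots achieves the best possible uniform gain, which exceeds $0.173n$.

The new relaxations also have additive guarantees. If $F\le n$ is the squared Frobenius norm of the coupling matrix, then for unfrustrated models at any temperature their error is at most $\frac F2\log\frac nF+3F$. A finite combination of the relaxations attains this accuracy for every model. As consequences, we determine the worst-case error of the mean field approximation to leading order, and improve the known certificates for counting near-optimal solutions of the Sherrington–Kirkpatrick model.

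**Keywords:** Graphical models; Ising model; approximate inference; semidefinite constraints; maximum entropy; log partition function; mean field approximation.

## 1 Introduction

A convex upper bound on the log partition function can be assembled from an outer bound on the realizable moments and a concave upper bound on the entropy. Wainwright and Jordan [21] used semidefinite constraints for the first ingredient. For the second, they added uniform noise to the spins and compared the result with a Gaussian. Their log-determinant relaxation and the tree-reweighted bound [20] remain the standard methods of this kind [3]. Alternatives include the cardinality bound [8] and relaxations based on quantum entropy [3].

The Gaussian comparison loses an amount linear in the number $n$ of nodes, even for independent spins. Accuracy guarantees have therefore come from other relaxations. Li and Risteski [16] obtained multiplicative guarantees using a constant entropy bound. Additive guarantees were proved for higher levels of the Sherali–Adams hierarchy by Risteski [18] and by Jain, Koehler and Risteski [13]. In terms of the squared Frobenius norm $F$ of the couplings, the latter analysis bounds the mean field error by $O(n^{2/3}F^{1/3})$. Eldan [7] extended this estimate to other Schatten norms, and Augeri [1] improved it to $O(\sqrt{nF})$, which to our knowledge is the best general bound in terms of $n$ and $F$. Sharper estimates are known for strongly log-concave models [15] and for nearly regular ferromagnets [6].

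This paper replaces the Gaussian comparison with an optimal inequality of the same type. Theorem 1 improves the main theorem of [21] by a linear term under the same hypotheses, and shows that the improvement is sharp in two senses. Theorem 2 bounds the remaining error by $O(F\log(en/F))$ and also controls the approximate marginals. For instance, consider a ferromagnet on a $d$-regular graph with couplings $\beta/d$, for any fixed $\beta$. A single program over second moments then has error $O(n\log d/d)$. The guarantee from [1] is $O(n/\sqrt d)$, and the error of the log-determinant relaxation exceeds $0.173n$. Finally, we apply the new entropy bound to counting solutions of integer programs, improving a result of Hsieh, Mohanty and Xu [11].

## 2 Problem set-up

Let $\theta=(h,J)$, where $h\in\mathbb R^n$ and $J$ is symmetric with zero diagonal. The Ising model on $\{-1,+1\}^n$ is

$$p(\mathbf x;\theta)=\exp\{h^T\mathbf x+\tfrac12\mathbf x^TJ\mathbf x-\Phi(\theta)\},$$

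where $\Phi$ is the log partition function. We write $H$ for entropy in nats, and $\mathcal H(u)$ for the entropy of one spin with mean $u$.

### 2.1 Duality and outer bounds

Given mean parameters $\mu=\{\mu_s,\mu_{st}\}$, let $m$ be the vector with entries $\mu_s$. Let $M$ be the symmetric matrix with unit diagonal and off-diagonal entries $\mu_{st}$. We set

$$C=C(\mu)=M-mm^T,\qquad \langle\theta,\mu\rangle=h^Tm+\tfrac12\langle J,M\rangle .$$

The marginal polytope $\mathrm{MARG}$ consists of the mean parameters of distributions on $\{-1,+1\}^n$. It lies in $\mathrm{SDEF}_1=\{\mu\mid C(\mu)\succeq0\}$. Throughout, $\mathrm{OUT}$ is any closed convex set with $\mathrm{MARG}\subseteq\mathrm{OUT}\subseteq\mathrm{SDEF}_1$.

By the Gibbs variational principle, $\Phi(\theta)$ is the maximum of $\langle\theta,\mu\rangle+H(\mathbf x)$ over all distributions. Hence any function $S$ satisfying $H(\mathbf x)\le S(\mu)$ for all distributions gives

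$$\Phi(\theta)\le\sup_{\mu\in\mathrm{OUT}}\{\langle\theta,\mu\rangle+S(\mu)\}. \tag{1}$$

Restricting instead to product distributions gives the mean field bound

$$\Phi(\theta)\ge\Phi_{\rm MF}(\theta)=\max_{u\in[-1,1]^n}\Big\{h^Tu+\tfrac12u^TJu+\sum_s\mathcal H(u_s)\Big\}. \tag{2}$$

### 2.2 Limitations of the log-determinant bound

After a Schur complement, Theorem 1 of [21] is inequality (1) with

$$S_{\rm LD}(\mu)=\tfrac12\log\det(I+3C)+\tfrac n2\log\tfrac{\pi e}{6}. \tag{3}$$

We denote the resulting bound by $B_{\rm LD}(\theta)$. At $\theta=0$ it exceeds $\Phi$ by $\frac n2\log\frac{\pi e}6$. For $J=0$ and weak fields, it estimates the means as approximately $\frac43h_s$, whereas the true means are approximately $h_s$. Both errors persist when $\mathrm{OUT}=\mathrm{MARG}$, so removing them requires a different entropy bound.

## 3 Spectral relaxation

We first express the entropy of one spin through its variance, and then transfer this relation to covariance matrices.

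### 3.1 Entropy of a single spin

Define

$$g(v)=\begin{cases}\mathcal H(\sqrt{1-v}), & 0\le v\le1,\\[2pt] \frac12\log(4v), & v\ge1.\end{cases} \tag{4}$$

A spin with variance $v$ has entropy exactly $g(v)$.

**Lemma 1.** *The function $g$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, and continuously differentiable on $(0,\infty)$. Moreover, $t\mapsto g(e^t)$ is convex.*

*Proof.* We have $\mathcal H(u)=\log2-\sum_{k\ge1}u^{2k}/(2k(2k-1))$. For $0<v\le1$ and $q=1-v$, it follows that

$$2g'(v)=\sum_{k\ge0}\frac{q^k}{2k+1}=\frac{\operatorname{artanh}\sqrt q}{\sqrt q},\qquad vg'(v)=\frac12-\sum_{k\ge1}\frac{q^k}{4k^2-1}. \tag{5}$$

For $v\ge1$ we have $vg'(v)=\frac12$. The two branches agree in value and slope at $v=1$. Thus $g'$ is positive and strictly decreasing, while $vg'(v)$ is nondecreasing. □

### 3.2 Pivot and spectral entropy bounds

The Cholesky pivots of a matrix $C\succeq0$ are

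$$d_s(C)=\min\{z^TCz\mid z_s=1,\ z_t=0\text{ for }t>s\}. \tag{6}$$

When $C$ is a covariance, $d_s$ is the mean squared error of the best affine prediction of $x_s$ from $x_1,\dots,x_{s-1}$. On $\mathrm{SDEF}_1$ we have $0\le d_s\le C_{ss}\le1$. Define

$$S_{\rm piv}(\mu)=\sum_sg(d_s(C)),\qquad S_{\rm spec}(\mu)=\operatorname{tr}g(C)=\sum_sg(\lambda_s(C)).$$

The next lemma combines two known ideas. Globerson and Jaakkola [10] used the chain rule to construct variational bounds, and Ordentlich and Shayevitz [17] bounded binary entropies through mean squared prediction errors. Restricting to affine predictors makes the bound a function of $\mu$.

**Lemma 2.** *The function $S_{\rm piv}$ is concave and upper semicontinuous on $\mathrm{SDEF}_1$. Every distribution with mean parameters $\mu$ satisfies $H(\mathbf x)\le S_{\rm piv}(\mu)$.*

*Proof.* Each function $z^TCz=z^TMz-(z^Tm)^2$ is continuous and concave in $\mu$. The first claim follows from (6) and Lemma 1. For the second, the chain rule and Jensen's inequality give

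$$H(\mathbf x)=\sum_s\mathbb E\,g\big(\operatorname{var}(x_s\mid x_{<s})\big)\le\sum_sg\big(\mathbb E\operatorname{var}(x_s\mid x_{<s})\big)\le\sum_sg(d_s).$$

The last step holds because the conditional mean predicts at least as well as any affine function. □

**Lemma 3.** *Let $\gamma$ be continuous and nondecreasing on $[0,\infty)$, with $t\mapsto\gamma(e^t)$ convex. Then $\sum_s\gamma(d_s(C))\le\operatorname{tr}\gamma(C)$ for every $C\succeq0$.*

*Proof.* Weyl's theorem [22] states that the eigenvalues and singular values of an invertible matrix $T$ satisfy

$$\sum_s\varphi(|\lambda_s(T)|)\le\sum_s\varphi(\sigma_s(T))$$

whenever $\varphi(e^t)$ is convex and nondecreasing. If $C\succ0$, write $C=TT^T$ with $T$ its lower triangular Cholesky factor. The eigenvalues of $T$ are $\sqrt{d_s}$ and its singular values are $\sqrt{\lambda_s(C)}$, so we may take $\varphi(r)=\gamma(r^2)$. For singular $C$, use $d_s(C)\le d_s(C+\varepsilon I)$ and let $\varepsilon\downarrow0$. □

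Together, the three lemmas give the entropy inequality

$$H(\mathbf x)\le S_{\rm piv}(\mu)\le\operatorname{tr}g(\operatorname{cov}\mathbf x). \tag{7}$$

### 3.3 The relaxations and their optimality

Let $B_{\rm piv}(\theta)$ and $B_{\rm spec}(\theta)$ be the right-hand side of (1) with $S_{\rm piv}$ and $S_{\rm spec}$ respectively. Both suprema are attained. Set

$$\Delta(v)=g(v)-\tfrac12\log(1+3v),\qquad \delta_0=\tfrac12\log\tfrac{\pi e}6-\max_{0\le v\le1}\Delta(v).$$

Appendix A shows that $\delta_0>0.173$.

**Theorem 1.** *Let $\mathrm{OUT}$ be any closed convex set between $\mathrm{MARG}$ and $\mathrm{SDEF}_1$.*

*(a) For every $\theta$,*

$$\Phi(\theta)\;\le\;B_{\rm spec}(\theta)=\max_{\mu\in\mathrm{OUT}}\big\{\langle\theta,\mu\rangle+\operatorname{tr}g(C(\mu))\big\}\;\le\;B_{\rm LD}(\theta)-0.137\,n, \tag{8}$$

$$\Phi(\theta)\;\le\;B_{\rm piv}(\theta)\;\le\;\min\big\{B_{\rm spec}(\theta),\ B_{\rm LD}(\theta)-\delta_0n\big\}. \tag{9}$$

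*Both objectives are concave, and the one in (8) is strictly concave. When $J=0$, both relaxations return the exact log partition function and the exact means.*

*(b) The gain $\delta_0n$ is optimal: for every $n$, some $\theta$ has $B_{\rm LD}(\theta)=\Phi(\theta)+\delta_0n$.*

*(c) The function $g$ is optimal. Suppose that $\gamma:[0,\infty)\to\mathbb R$ satisfies $H(\mathbf x)\le\operatorname{tr}\gamma(\operatorname{cov}\mathbf x)$ for all random spin vectors in all dimensions. Then $\gamma\ge g$ on $[0,1]$. If $\gamma=g$ on $[0,1]$, then $\gamma\ge g$ everywhere.*

**Remarks:** The program (8) has the same variables and constraints as the log-determinant relaxation. It likewise has a unique optimum, and its entropy term does not depend on the labeling of the nodes. The pivot relaxation is tighter but depends on an ordering. Part (c) implies that $g$ cannot be lowered at any point.

Retuning the constants in (3) cannot beat the pivot bound. Indeed, suppose that $a\log\det(C+\lambda I)+cn$, with $a,\lambda>0$, bounds the entropy when $n=1$. Then $\gamma(v)=a\log(v+\lambda)+c$ dominates $g$ on $[0,1]$, so Lemma 3 gives $S_{\rm piv}\le\operatorname{tr}\gamma(C)$ in every dimension.

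**Proof of Theorem 1:**

(a) The inequalities $\Phi\le B_{\rm piv}\le B_{\rm spec}$ follow from (1) and Lemmas 1–3. Applying Lemma 3 to $\frac12\log(1+3v)$ yields

$$S_{\rm piv}\le\tfrac12\sum_s\log(1+3d_s)+n\max_{[0,1]}\Delta\le S_{\rm LD}-\delta_0n .$$

By Appendix A, $\Delta(v)\le\max_{[0,1]}\Delta+v/28$ for all $v\ge0$. Since $\operatorname{tr}C\le n$, we obtain

$$S_{\rm spec}\le S_{\rm LD}-(\delta_0-\tfrac1{28})n\le S_{\rm LD}-0.137n .$$

A trace function inherits strict monotonicity and strict concavity from its scalar function [5]. For two points $\mu,\mu'$,

$$C\big(\tfrac{\mu+\mu'}2\big)=\tfrac12\big(C(\mu)+C(\mu')\big)+\tfrac14(m-m')(m-m')^T .$$

If $m\ne m'$, strict monotonicity makes the midpoint inequality for $S_{\rm spec}$ strict. If $m=m'$ and $\mu\ne\mu'$, strict concavity does so.

Finally, concavity of $g$ gives $S_{\rm piv}\le\operatorname{tr}g(C)\le\sum_sg(C_{ss})=\sum_s\mathcal H(m_s)$, with equality for product distributions. For $J=0$, both programs therefore have value $\sum_s\log(2\cosh h_s)$, attained only when $m_s=\tanh h_s$.

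(b) Let $\ell(u)=\frac12\log(4-3u^2)+\frac12\log\frac{\pi e}6$. By Appendix A, the function $\ell-\mathcal H$ attains its minimum $\delta_0$ at some $u_0\in(0,1)$. Hence $\ell'(u_0)=\mathcal H'(u_0)=-\operatorname{artanh}u_0$.

Take $J=0$ and $h_s=\operatorname{artanh}u_0$. Hadamard's inequality and concavity of $\ell$ give

$$B_{\rm LD}(\theta)\le\sum_s\max_u\{h_su+\ell(u)\}=\sum_s\{h_su_0+\mathcal H(u_0)+\delta_0\}=\Phi(\theta)+\delta_0n .$$

The reverse inequality is contained in (9).

(c) The first claim is the case $n=1$. For the second, fix $L>1$. Let $Z=n^{-1/2}\sum_sx_s$, and let $K_n(\beta)=\log\mathbb E\,e^{\beta Z^2/2}$ under the uniform distribution. The central limit theorem and Hoeffding's tail bound give $K_n(\beta)\to-\frac12\log(1-\beta)$ for $\beta<1$. By convexity, this convergence is locally uniform and extends to first derivatives. For large $n$ we can thus choose $\beta_n\to1-1/L$ with $2K_n'(\beta_n)=L$.

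The distribution proportional to $e^{\beta_nZ^2/2}$ is centered and exchangeable. Its covariance has one eigenvalue $L$ and $n-1$ eigenvalues $1-\frac{L-1}{n-1}$. Its entropy is

$$n\log2-\tfrac12\beta_nL+K_n(\beta_n)=n\log2-\tfrac{L-1}2+\tfrac12\log L+o(1).$$

Since $\gamma=g$ on $[0,1]$ and $g'(1)=\frac12$, the assumed upper bound on this entropy equals

$$\gamma(L)+(n-1)\log2-\tfrac{L-1}2+o(1).$$

Letting $n\to\infty$ gives $\gamma(L)\ge\log2+\frac12\log L=g(L)$. □

### 3.4 Integer-valued variables

For vectors in $\mathbb Z^n$, uniform smoothing gives $H(\mathbf x)\le\frac12\log\det[2\pi e(C+I/12)]$; see Tamir [19] for its history and a version for stationary processes. In this setting our method finds the exact maximum entropy for every covariance spectrum. Let

$$\vartheta(a)=\sum_{j\in\mathbb Z}e^{-aj^2/2},\qquad g_{\mathbb Z}(v)=\inf_{a>0}\{\tfrac12av+\log\vartheta(a)\}.$$

**Proposition 1.** *The maximum entropy of a $\mathbb Z^n$-valued random vector whose covariance has eigenvalues $\lambda_1,\dots,\lambda_n$ is $\sum_sg_{\mathbb Z}(\lambda_s)$.*

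*Proof.* The function $g_{\mathbb Z}$ is concave, nondecreasing and continuous, with $g_{\mathbb Z}(0)=0$. Poisson summation gives $\sum_je^{-a(j-c)^2/2}\le\vartheta(a)$ for all $c$. By Gibbs' inequality, an integer variable with variance $v$ therefore has entropy at most $g_{\mathbb Z}(v)$. Equality holds for the law proportional to $e^{-aj^2/2}$, whose variance $v(a)=-2\vartheta'(a)/\vartheta(a)$ decreases from $\infty$ to $0$.

At $v=v(a)$ we have $vg_{\mathbb Z}'(v)=-a\vartheta'(a)/\vartheta(a)$. Faulhuber and Steinerberger [9] proved that $a\vartheta'(a)/\vartheta(a)$ is increasing on $(0,\infty)$. Hence $g_{\mathbb Z}(e^t)$ is convex. The chain rule argument of Lemma 2, followed by Lemma 3, gives the upper bound. Independent coordinates with the extremal laws attain it. □

## 4 Accuracy results

We now bound the error that remains in Theorem 1. For $0<F=\|J\|_F^2\le n$, write

$$\mathcal E=\tfrac12F\log(n/F)+3F .$$

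This quantity is $o(n)$ whenever $F=o(n)$. A model is *unfrustrated* if flipping the signs of some variables makes all entries of $h$ and $J$ nonnegative.

### 4.1 A dual certificate

For $a>0$, let $\psi(a)=\max_{v\ge0}\{g(v)-av/2\}$. This function is convex, decreasing and continuously differentiable.

**Lemma 4.** *Let $0<\varepsilon\le1$ and $K_\varepsilon=\frac34+\frac12\log\frac1\varepsilon$. For all $a\ge\varepsilon$ and $b\ge1$,*

$$\psi(a)\le\psi(b)+\psi'(b)(a-b)+K_\varepsilon(a-b)^2 .$$

*Proof.* For $t<1$, we have $\psi(t)=\frac12\log(4/t)-\frac12$, so $\psi''(t)=1/(2t^2)$. For $t>1$, equation (5) gives $\psi'(t)=-(1-q)/2$, where $t=\sum_kq^k/(2k+1)$. Since $dt/dq\ge\frac13$, we get $\psi''(t)\le\frac32$. This settles the case $a\ge1$.

For $a<1$, the Taylor remainder is

$$\int_a^b(t-a)\psi''(t)\,dt\le\tfrac12\big(\log\tfrac1a-1+a\big)+\tfrac34\big((b-a)^2-(1-a)^2\big).$$

The claim follows because $\log\frac1a-1+a=\sum_{k\ge2}(1-a)^k/k\le(1-a)^2(\frac12+\log\frac1a)$. □

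In the next lemma, $J$ may have a nonzero diagonal. The definitions of $\langle\theta,\mu\rangle$ and $\Phi_{\rm MF}$ are unchanged, although $\Phi_{\rm MF}$ need no longer be a lower bound on $\Phi$. The inequality $\Phi\le B_{\rm spec}$ still holds, since the diagonal adds $\frac12\operatorname{tr}J$ to both sides.

Any maximizer $u$ in (2) is interior and satisfies $\operatorname{artanh}u=h+Ju$. Let $\Lambda$ be the diagonal matrix with entries $\Lambda_s=\operatorname{artanh}(u_s)/u_s\ge1$, interpreted as $1$ when $u_s=0$. Then

$$(\Lambda-J)u=h. \tag{10}$$

These weights correspond to the Jaakkola–Jordan quadratic bound for the logistic function [12].

**Lemma 5.** *Suppose that $J$ has nonpositive diagonal and $\Lambda-J\succeq0$. Then for all $\mu\in\mathrm{SDEF}_1$ and $0<\varepsilon\le1$,*

$$\langle\theta,\mu\rangle+S_{\rm spec}(\mu)\le\Phi_{\rm MF}(\theta)+\tfrac12\varepsilon n+K_\varepsilon\|J\|_F^2-\tfrac12(m-u)^T(\Lambda-J)(m-u).$$

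*Proof.* Set $D=\Lambda+\varepsilon I$ and $A=D-J\succeq\varepsilon I$. Since $M$ has unit diagonal, the left-hand side equals

$$\tfrac12\operatorname{tr}D+\big[h^Tm-\tfrac12m^TAm\big]+\big[\operatorname{tr}g(C)-\tfrac12\langle A,C\rangle\big]. \tag{11}$$

By (10) and $A\succeq\Lambda-J$, the first bracket is at most

$$h^Tu-\tfrac12u^T(\Lambda-J)u-\tfrac12(m-u)^T(\Lambda-J)(m-u).$$

Let $(a_j,w_j)$ and $(c_k,z_k)$ be orthonormal eigensystems of $A$ and $C$. The weights $(w_j^Tz_k)^2$ are doubly stochastic, so the second bracket equals

$$\sum_{j,k}(w_j^Tz_k)^2\big(g(c_k)-\tfrac12a_jc_k\big)\le\operatorname{tr}\psi(A).$$

Now apply Lemma 4 to each pair $(a_j,D_{ss})$ and sum with the weights $(w_j)_s^2$. This gives

$$\operatorname{tr}\psi(A)\le\sum_s\psi(D_{ss})-\sum_s\psi'(D_{ss})J_{ss}+K_\varepsilon\|A-D\|_F^2\le\sum_s\psi(\Lambda_s)+K_\varepsilon\|J\|_F^2,$$

where the last step uses $\psi'\le0$ and $J_{ss}\le0$. By (5), $\psi(\Lambda_s)=\mathcal H(u_s)-\frac12\Lambda_s(1-u_s^2)$. On substitution into (11), the terms $\operatorname{tr}\Lambda$ and $u^T\Lambda u$ cancel, which proves the claim. □

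### 4.2 Error bounds

To treat arbitrary models, we remove the large positive eigenvalues of $J$ and enumerate a grid of external fields in their eigenspace. Koehler, Lee and Risteski [14] used such a decomposition for sampling.

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $J$ exceeding $1$, with orthonormal eigenvectors $w_j$. Let $R$ be the $k\times n$ matrix with rows $\sqrt{\lambda_j}\,w_j^T$. Define

$$\mathcal N=\Big\{y\in\mathbb Z^k\ \Big|\ \sum_jy_j^2/\lambda_j\le9n/4\Big\},\qquad\theta_y=(h+R^Ty,\ J-R^TR),$$

$$B_+(\theta)=\frac k8+\log\sum_{y\in\mathcal N}\exp\big\{B_{\rm spec}(\theta_y)-\tfrac12\|y\|^2\big\}.$$

When $k=0$, this is just $B_{\rm spec}(\theta)$.

**Theorem 2.** *Let $J$ have zero diagonal, with $0<F=\|J\|_F^2\le n$.*

*(a) If the model is unfrustrated, or if $\lambda_{\max}(J)\le1$, then*

$$\Phi_{\rm MF}(\theta)\le\Phi(\theta)\le B_{\rm piv}(\theta)\le B_{\rm spec}(\theta)\le\Phi_{\rm MF}(\theta)+\mathcal E .$$

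*(b) Let $\rho>0$. Suppose that the model is unfrustrated with $\min_s|h_s|\ge\rho$, or that $\lambda_{\max}(J)\le1-\rho$. Then the means $\widehat m$ returned by either relaxation satisfy*

$$\|\widehat m-\mathbb E_\theta\mathbf x\|^2\le8\mathcal E/\rho .$$

*(c) For every model, $\Phi(\theta)\le B_+(\theta)\le\Phi_{\rm MF}(\theta)+\mathcal E$ and $|\mathcal N|\le e^{\mathcal E}$.*

**Remarks:** All three parts hold for the weakest outer bound, $\mathrm{SDEF}_1$. For dense models with $F=O(1)$, part (c) gives error $O(\log n)$ from polynomially many convex programs. At polynomial cost, the hierarchy guarantees of [13, 18] give error $\varepsilon n$ for fixed $\varepsilon>0$.

**Proof of Theorem 2:** Throughout, take $\varepsilon=F/n$.

(a) We have $\frac12\varepsilon n+K_\varepsilon F\le\mathcal E$. By Lemma 5, it suffices to find a maximizer $u$ for which $\Lambda-J\succeq0$. If $\lambda_{\max}(J)\le1$, this follows from $\Lambda\succeq I$.

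The condition $\Lambda-J\succeq0$ is invariant under sign flips, so in the unfrustrated case we may assume that $h$ and $J$ are entrywise nonnegative. Replacing each $u_s$ by $|u_s|$, we may also assume $u\ge0$. If $u_s=0$, the equation $\operatorname{artanh}u=h+Ju$ forces $u_t=0$ at every neighbor $t$ of $s$. Thus, on each connected component, $u$ is either identically zero or strictly positive.

On a component of the first kind, $\Lambda=I$, and the second-order condition for a maximum gives $I-J\succeq0$. On a component of the second kind, equation (10) gives

$$z^T(\Lambda-J)z=\sum_{s<t}J_{st}u_su_t\Big(\frac{z_s}{u_s}-\frac{z_t}{u_t}\Big)^2+\sum_s\frac{h_s}{u_s}z_s^2\ \ge0 . \tag{12}$$

(b) Under either hypothesis, $\Lambda-J\succeq\rho I$. In the unfrustrated case this follows from (12), since now $0<u_s<1$ at every node. Both the true mean parameters and an optimizer of either relaxation satisfy

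$$\langle\theta,\mu\rangle+S_{\rm spec}(\mu)\ge\Phi(\theta)\ge\Phi_{\rm MF}(\theta).$$

By Lemma 5, their mean vectors lie within $\sqrt{2\mathcal E/\rho}$ of $u$. The triangle inequality completes this part.

(c) By part (a), we may assume $k\ge1$. Write $\|y\|_*^2=\sum_jy_j^2/\lambda_j$. Given a spin vector $\mathbf x$, let $y$ be a nearest integer point to $R\mathbf x$. Then $\|y\|_*\le\sqrt n+\sqrt k/2\le\frac32\sqrt n$, so $y\in\mathcal N$. Moreover,

$$\tfrac12\|R\mathbf x\|^2\le y^TR\mathbf x-\tfrac12\|y\|^2+k/8 .$$

Summing over $\mathbf x$ and using $\Phi(\theta_y)\le B_{\rm spec}(\theta_y)$ proves $\Phi\le B_+$.

Let $F_+=\sum_j\lambda_j^2\ge k$. The matrix $J-R^TR$ has nonpositive diagonal, largest eigenvalue at most $1$, and squared Frobenius norm $F-F_+$. Also $\Phi_{\rm MF}(\theta_y)-\frac12\|y\|^2\le\Phi_{\rm MF}(\theta)$, because $y^TRu-\frac12\|y\|^2\le\frac12\|Ru\|^2$ for all $u$. Lemma 5 therefore gives

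$$B_+(\theta)\le\Phi_{\rm MF}(\theta)+\tfrac F2+(F-F_+)\big(\tfrac34+\tfrac12\log\tfrac nF\big)+\tfrac k8+\log|\mathcal N| . \tag{13}$$

The unit cubes centered on $\mathcal N$ lie in $\{\|y\|_*\le2\sqrt n\}$, and the Euclidean unit ball has volume at most $(2\pi e/k)^{k/2}$. Hence

$$\log|\mathcal N|\le\tfrac k2\log\tfrac nF+\tfrac k2\log\tfrac Fk+\tfrac k2\log(8\pi e)+\tfrac12\sum_j\log\lambda_j .$$

We have $k\log(F/k)\le F/e$ and $\log\lambda_j\le(\lambda_j^2-1)/2$. Also $\frac18+\frac12\log(8\pi e)<2.25$. It follows that

$$\tfrac k8+\log|\mathcal N|\le\tfrac12F_+\log\tfrac nF+\tfrac F{2e}+2.25F_+ .$$

In particular, $\log|\mathcal N|\le\mathcal E$. Substitution into (13) finishes the proof, since $\frac12+\frac1{2e}+2.25<3$. □

Because part (c) compares an upper bound on $\Phi$ with $\Phi_{\rm MF}$, it also controls the mean field error.

**Corollary 1.** *Every Ising model with $0<\|J\|_F^2\le n$ satisfies $\Phi-\Phi_{\rm MF}\le\mathcal E$. If $F\to\infty$ and $F/n\to0$, then*

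$$\sup_{h,\ \|J\|_F^2\le F}\big\{\Phi(\theta)-\Phi_{\rm MF}(\theta)\big\}=\big(\tfrac12+o(1)\big)F\log\frac nF .$$

The upper bound follows from Theorem 2(c), since $\mathcal E$ increases with $F$ on $(0,n]$. Appendix B gives the matching examples.

## 5 Connection to integer programming

Both new entropy bounds take values in $[0,n\log2]$. Their zero-temperature limit is therefore the semidefinite relaxation $\max_{\mu\in\mathrm{OUT}}\langle\theta,\mu\rangle$, as in [21]. The pivot bound also limits how many configurations can come close to a semidefinite upper bound.

**Proposition 2 (Counting).** *Let $A\succ0$, $r\ge0$ and $\kappa=\max_s(A^{-1})_{ss}$. At most $\exp\{n\,g(\kappa r/n)\}$ spin vectors satisfy $\mathbf x^TA\mathbf x\le r$.*

*Proof.* Suppose that the set is nonempty, and let $C$ be the covariance of its uniform distribution. Then $\langle A,C\rangle\le r$. The Cholesky decomposition writes $C=\sum_sd_s\ell_s\ell_s^T$, where $\ell_s$ has $s$-th coordinate $1$. By Cauchy–Schwarz, $\ell_s^TA\ell_s\ge1/(A^{-1})_{ss}\ge1/\kappa$. Thus $\sum_sd_s\le\kappa r$, and Lemma 2 with Jensen's inequality gives the result. □

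We apply this to the Sherrington–Kirkpatrick model. Let $W$ be drawn from the Gaussian orthogonal ensemble with off-diagonal variance $1/n$, so that $\|W\|\to2$ in probability. Define

$$N(\eta)=\#\{\mathbf x\mid\mathbf x^TW\mathbf x\ge2(1-\eta)n\}.$$

An algorithm *certifies exponent $c$* if it outputs a valid upper bound on $N(\eta)$ for every symmetric input, and this output is at most $e^{cn}$ with probability tending to one. For small $\eta$, Hsieh, Mohanty and Xu [11] certified exponent $O(\eta^{3/5}\log(1/\eta))$ in polynomial time.

**Corollary 2.** *Fix $0<\eta<\frac12$ and $\delta>0$.*

*(a) Exponent $g(2\eta)+\delta$ can be certified in polynomial time. Here $g(2\eta)\sim\frac\eta2\log\frac1\eta$ as $\eta\to0$.*

*(b) If exponent $g(\eta)-\delta$ can be certified in polynomial time, then for some $\varepsilon>0$, so can the bound $\max_{\mathbf x}\mathbf x^TW\mathbf x\le(2-\varepsilon)n$.*

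Bandeira, Kunisky and Wein [2] showed that the latter task is impossible under a conjecture on the power of low-degree tests. Since $g(2\eta)\le2g(\eta)$, the exponent in (a) is then optimal within a factor of two.

*Proof.* (a) Take $A=zI-W$ with $z=2+\varepsilon$. With high probability, $A\succeq\frac\varepsilon2I$. By the semicircle law,

$$\tfrac1n\operatorname{tr}A^{-1}\to\tfrac12\big(z-\sqrt{z^2-4}\big)<1 .$$

Conditionally on the spectrum, each diagonal entry of $A^{-1}$ is a quadratic form of bounded norm in a uniform unit vector. Concentration on the sphere and a union bound give $\kappa\le1$ with high probability.

The algorithm checks that $A\succ0$ and $\kappa\le1$, and outputs $2^n$ if either check fails. Otherwise it applies Proposition 2 with $r=(2\eta+\varepsilon)n$. A sufficiently small $\varepsilon$ gives the claim.

(b) Choose $\eta'\in(0,\eta)$ with $g(\eta')>g(\eta)-\delta$. Then choose $\varepsilon>0$ with $(1-\eta')(2-\varepsilon)\ge2(1-\eta)+2\varepsilon$. The conditions $\|W\|\le3$ and $\operatorname{tr}W\ge-\varepsilon n$ can be checked efficiently and hold with high probability.

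Assume these conditions, and suppose that some $\mathbf x$ has $\mathbf x^TW\mathbf x\ge(2-\varepsilon)n$. Let $\mathbf x'$ consist of independent spins with mean $\sqrt{1-\eta'}\,\mathbf x$. Then $\mathbf x'^TW\mathbf x'$ has variance $O(n)$ and mean

$$(1-\eta')\,\mathbf x^TW\mathbf x+\eta'\operatorname{tr}W\ge2(1-\eta)n+\varepsilon n .$$

So $\mathbf x'$ is counted by $N(\eta)$ with probability $1-O(1/n)$. Consequently,

$$n\,g(\eta')=H(\mathbf x')\le\log N(\eta)+O(1).$$

For large $n$, the assumed certificate rules out such an $\mathbf x$. □

## 6 Discussion

Replacing the smoothed Gaussian entropy by $\operatorname{tr}g(C)$ preserves the structure of the log-determinant relaxation and improves its value for every model. It also makes the relaxation exact to leading order for unfrustrated models with $\|J\|_F^2=o(n)$, including critical and low-temperature ones.

These results have limits. Theorem 1(c) concerns trace functions, and does not assert optimality among all functions of $\mu$. For frustrated models with large positive eigenvalues, our guarantee uses up to $e^{\mathcal E}$ programs. We do not claim to dominate the tree-reweighted bound, and sampling methods such as [14] give more accurate randomized estimates where they apply. It remains open whether a moment hierarchy of comparable cost attains the accuracy of Theorem 2(c), and whether the factor of two in Corollary 2 can be removed.

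## A Numerical constants

We show that $0<\max_{[0,1]}\Delta<0.0034$, and that $\Delta(v)\le v/28$ for $v\ge1$. Since $\frac12\log\frac{\pi e}6=0.17648\ldots$, this gives $\delta_0>0.173$ and $\delta_0-\frac1{28}>0.137$.

Let $G(u)=\Delta(1-u^2)=\mathcal H(u)-\frac12\log(4-3u^2)$. Then $G(0)=G(1)=0$ and

$$G'(u)=\frac{3u}{4-3u^2}-\operatorname{artanh}u,\qquad G''(u)=\frac{-18u^4+21u^2-4}{(1-u^2)(4-3u^2)^2}.$$

Starting from $G'(0)=0$, the function $G'$ therefore decreases, then increases, then decreases. Also $G'(0.99)>2.80-2.65>0$. So on $(0,0.99]$ the derivative is first negative and then positive, and $G\le\max\{0,G(0.99)\}$ there.

For $u=1-2p$ with $0<p\le0.005$, we have $\mathcal H(u)\le p\log(e/p)$. The inequality $\log(1+t)\ge t(1-t/2)$ gives $\frac12\log(1+12p(1-p))\ge5.7p$. Hence

$$G(u)\le p\big(\log\tfrac1p-4.7\big)\le e^{-5.7}<0.0034 .$$

As $p\downarrow0$, we have $G(1-2p)=p\log(1/p)+O(p)$. The maximum of $G$ is therefore positive and attained in $(0,1)$.

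For $v\ge1$, the function $\Delta(v)=\frac12\log\frac{4v}{1+3v}$ is concave. Its tangent at $v=2$ gives $\Delta(v)\le\frac12\log\frac87+\frac{v-2}{28}\le\frac v{28}$.

## B Sharpness of the mean field estimate

Fix an integer $k\ge2$ and a number $\beta>1$. Constants below may depend on both. Bondarenko, Radchenko and Viazovska [4] proved that the unit sphere in $\mathbb R^k$ carries a $t$-design with $n$ points whenever $n\ge c_kt^{k-1}$. This is a set $\xi_1,\dots,\xi_n$ whose average agrees with the spherical average on all polynomials of degree at most $t$. For large $n$, take such a design with $t$ of order $n^{1/(k-1)}$.

Let $R$ have columns $\sqrt{\beta k/n}\,\xi_s$, so that $RR^T=\beta I$. Set $h=0$ and $J=R^TR-(\beta k/n)I$. Then $J$ has zero diagonal and $\|J\|_F^2\le\beta^2k$. Define

$$\varphi(y)=\sum_s\log\big(2\cosh(R^Ty)_s\big)-\tfrac12\|y\|^2 .$$

Gaussian integration and the identity $\frac12\|Ru\|^2=\max_y\{y^TRu-\frac12\|y\|^2\}$ give

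$$\Phi(\theta)=\log\int_{\mathbb R^k}e^{\varphi(y)}dy+O(1),\qquad\Phi_{\rm MF}(\theta)\le\max_y\varphi(y).$$

A maximizer of $\varphi$ satisfies $y=R\tanh(R^Ty)$, so its norm is at most $\sqrt{\beta n}$.

For bounded $a$, the functions $z\mapsto\log(2\cosh az)$ have uniformly bounded derivatives of each order on $[-1,1]$. By Jackson's theorem, polynomials of degree $t$ approximate them with error $O(t^{-(k-1)})=O(1/n)$. The design property now gives, uniformly for $\|y\|\le2\sqrt{\beta n}$,

$$\varphi(y)=n\,w(\|y\|/\sqrt n)+O(1),\qquad w(r)=\mathbb E\log\big(2\cosh(\sqrt{\beta k}\,r\zeta)\big)-\tfrac12r^2 ,$$

where $\zeta$ is one coordinate of a uniform unit vector.

We have $w'(0)=0$, $w''(0)=\beta-1>0$ and $w'(r)\le\sqrt\beta-r$. Thus $w$ attains its maximum on $[0,\infty)$ at some $r_*\in(0,\sqrt\beta]$. Since $w''\ge-1$, it follows that $\varphi\ge\max\varphi-O(1)$ on the shell $\big|\|y\|-r_*\sqrt n\big|\le1$. This shell has volume of order $n^{(k-1)/2}$, so

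$$\Phi(\theta)-\Phi_{\rm MF}(\theta)\ge\tfrac{k-1}2\log n-O(1).$$

The gap $\Phi-\Phi_{\rm MF}$ is additive over disjoint models. Given $n$ and $F$ as in Corollary 1, take $\lfloor F/(\beta^2k)\rfloor$ copies of this construction, of the largest possible equal size, and leave the remaining nodes isolated. The resulting gap is at least

$$\Big(\frac{k-1}{2\beta^2k}-o(1)\Big)F\log\frac nF .$$

Letting $k\to\infty$ and $\beta\downarrow1$ completes the proof of Corollary 1. □
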